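# A Sard Theorem for Nonmonotone Followers and Almost Sure Normality in Generalized Bilevel Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bilevel optimal control problems in which the leader faces pure state constraints and the follower solves a variational inequality that depends on the final state. The follower's operator is any $C^2$ map, and its feasible sets are compact, convex, and satisfy the linear independence constraint qualification. We perturb the operator, the constraint levels, and the cost within an explicit linear family. Our main result is a Sard-type theorem: for an arbitrary compact set of final states and almost every perturbation, the follower's KKT matrix is nonsingular at every local minimizer. For nonlinear dynamics with convex extended velocity sets, the maximum principle therefore holds almost surely in normal form, without partial calmness or inward pointing assumptions. For control-affine dynamics and a running cost that is strongly convex in the control, there is almost surely no abnormal multiplier, and the normal one is unique and strongly stationary. In this setting, the gap function reformulation is almost surely partially calm for polyhedral followers. For followers of dimension at least two with a strictly convex feasible set, it almost surely fails to be partially calm at minimizers where exactly one follower multiplier is positive.

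**Keywords.** Gap function; Generalized bilevel programming; Maximum principle; Normality; Sard theorem; State constraints.

**2020 Mathematics Subject Classification.** 49K15, 49K40, 90C31, 90C33.

## 1. Introduction

A maximum principle carries information about the cost only when the cost multiplier is nonzero. In bilevel optimal control, this property, called normality, can be destroyed both by the state constraints of the leader and by the equilibrium constraint of the follower.

Benita, Dempe, and Mehlitz [1] obtained Pontryagin conditions for a convex follower parametrized by the final state. El Idrissi, Lafhim, and Ouakrim [2] replaced this follower by a variational inequality and worked with its gap function. Both papers assume partial calmness and a qualification for the state constraint. Exactness of the gap penalty has been derived from error bounds and stability hypotheses [3, 4, 5], while Henrion and Surowiec [6] showed that partial calmness of the value function reformulation is restrictive. Normality under state constraints is usually derived from inward pointing conditions [7, 8].

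It is natural to ask what holds for typical data. For inequality constraints, calmness holds at almost every level [9]. For finite-dimensional complementarity and bilevel programs, genericity results were proved by Scholtes and Stöhr [10], by Allende and Still [11], and, for one leader variable, by Ke, Yao, Ye, and Zhang [12]. These rest on transversality theorems, which do not apply here. A reachable set need not be a manifold, and only partial substitutes for Sard's theorem are available for endpoint maps [13]. Nor can the follower in general be made regular at all decisions of the leader; see [14] and Example 4.5.

In this paper, we show that the leader almost never *chooses* a singular equilibrium, although such equilibria remain available. We assume smooth data and compact convex follower sets with linearly independent active gradients. No monotonicity is required. For almost every perturbation, the following statements hold at every local minimizer.

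1. The follower's KKT matrix is nonsingular, for any compact set of final states and any bounded lower semicontinuous cost of reaching them (Theorem 3.2).
2. For nonlinear dynamics with convex extended velocity sets, a normal multiplier exists (Theorem 4.2).
3. For control-affine dynamics and a running cost strongly convex in the control, the multiplier is unique up to scaling, normal, and strongly stationary (Theorem 4.3).
4. In the setting of item 3, the partial calmness assumed in [2] holds for polyhedral followers. It fails when the maximizer defining the gap is unique and the number of positive follower multipliers is less than the follower's dimension (Theorem 5.1).

To our knowledge, these results are new. The central step compares two perturbations whose singular minimizers are close, and shows that one of them can be improved by using the other. The pair is found by a pigeonhole argument in the spirit of Bourgain's bush argument [15], combined with a determinant inequality of Gressman [16].

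Section 2 collects the tools. Section 3 states the problem and proves the Sard-type theorem. Section 4 contains the maximum principles, Section 5 treats the gap function, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Basic tools

The letter $C$ denotes constants that may change from line to line. A *cell* in a separable normed space is a closed ball with rational radius and center in a fixed countable dense set. In a product space, a cell is a product of such balls. There are countably many cells, and each local minimizer is a global minimizer on arbitrarily small cells that contain it in their interiors.

We use the theorems of Alexandrov, Egorov, and Lusin and the area formula as in [17]. Our processes, multipliers, and parameters range over standard Borel spaces, and our value functions are lower semicontinuous. The exceptional sets below therefore belong to the $\sigma$-algebra generated by the analytic sets and are measurable [18]. By Fubini's theorem, it suffices to show that their sections are null.

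**Lemma 2.1.** *Let $J:Z\to\mathbb R$ and $\pi:Z\to\mathbb R^N$ be bounded functions on a nonempty set $Z$, and put $J_a=J-\langle a,\pi\rangle$. For almost every $a$ there is $M>0$ such that every minimizer $z$ of $J_a$ satisfies*
$$J_a(z')\ge J_a(z)+|\pi(z')-\pi(z)|^2/M\qquad\forall z'\in Z.$$

*Proof.* The function $W(a)=\inf J_a$ is concave, with supergradient $-\pi(z)$. By Alexandrov's theorem, for almost every $a$ there is $M$ such that, for small $v$,
$$W(a)-\langle v,\pi(z)\rangle-\tfrac M4|v|^2\le W(a+v)\le J_a(z')-\langle v,\pi(z')\rangle .$$
Enlarge $M$ and take $v=2(\pi(z')-\pi(z))/M$. $\square$

**Lemma 2.2** (cf. [9])**.** *Let $J,\nu:Z\to\mathbb R$ be bounded. For almost every $s$ with $\{\nu\le s\}\neq\emptyset$, there is an integer $M$ such that $\inf_{\nu\le s}J=\inf_Z\,(J+M(\nu-s)^+)$.*

*Proof.* The function $V(s)=\inf_{\nu\le s}J$ is monotone, and bounded on its domain. At each point of differentiability, there is thus $M$ with $V(s+\sigma)\ge V(s)-M\sigma$ for all $\sigma\ge0$. $\square$

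The next result is the determinantal isodiametric inequality.

**Lemma 2.3** (Gressman [16])**.** *For each $k$ there is $C_k$ such that every nonempty compact set $\mathcal A\subset\mathbb R^{k\times k}$ has Lebesgue measure*
$$|\mathcal A|\le C_k\max_{A,A'\in\mathcal A}|\det(A'-A)|^k .$$

We also need the Fritz John rule; see, e.g., [19].

**Lemma 2.4.** *Let $Z$ be a closed convex subset of a Banach space, and let $\mathcal T$ be a compact metric space. Let $J,\Psi,\Gamma$ be $C^1$ maps into $\mathbb R$, $\mathbb R^N$, and $C(\mathcal T)$. Suppose that $z$ locally minimizes $J$ on $\{z'\in Z:\Psi(z')=0,\ \Gamma(z')\le0\}$. Then there are $\tau\ge0$, $w\in\mathbb R^N$, and a measure $\mathfrak m\ge0$, not all zero, such that $\int\Gamma(z)\,d\mathfrak m=0$ and the derivative of $\tau J+\langle w,\Psi\rangle+\int\Gamma\,d\mathfrak m$ at $z$ is nonnegative on $Z-z$.*

*If $\Psi$ is absent, differentiability of $J$ at $z$ suffices. If in that case no multiplier has $\tau=0$, then $\Gamma(z)+\Gamma'(z)h<0$ for some $h\in Z-z$.*

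The last two assertions follow by separating a convex set from the open cone of negative functions.

### 2.2. Optimal control problems with pure state inequality constraints

Consider the system $\dot x=\phi(t,x,u)$, $x(0)=x_0\in\mathbb R^n$, on $[0,T]$, with running cost $L(t,x,u)$ and constraint function $g(t,x)\in\mathbb R^l$. Let $\mathcal U$ be the set of measurable controls with values in $U\subset\mathbb R^m$. We use two levels of hypotheses.

**($\mathscr X_1$)** $U$ is nonempty and compact. The functions $\phi,L,g$ and their $x$-derivatives are continuous. For each $u\in\mathcal U$, the trajectory $x_u$ exists and stays in a fixed compact convex set $X$. The sets $\{(\phi(t,x,u),s):u\in U,\ s\ge L(t,x,u)\}$ are convex.

**($\mathscr X_2$)** In addition to ($\mathscr X_1$), the functions $\phi,L,g$ are $C^2$, $U$ is convex, $\phi$ is affine in $u$, and $\nabla_u^2L\succeq2\gamma\,\mathrm{Id}$ on $[0,T]\times X\times U$ for some $\gamma>0$.

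Put $e_k(t)=t^k/k!$. We perturb the state constraints and the running cost by
$$r(t)=\sum_{k\ge0}r_ke_k(t),\qquad c(t)=\sum_{k\ge0}c_ke_k(t).$$
The coefficients $r_k\in(-1,1)^l$ and $c_k\in(-1,1)^m$ carry the product topology and the product of the uniform measures.

For $h\in L^2$, let $\|h\|$ be its $L^2$ norm, and set
$$|h|_*=\max_t\Big|\int_0^th\,ds\Big|,\qquad P_Nh=\Big(\int_0^Te_kh\,dt\Big)_{k\le N}.$$
For each $\delta>0$, there are $N$ and $C$ such that
$$|h|_*\le\delta\|h\|+C|P_Nh|\qquad\forall h\in L^2.\tag{2.1}$$
Otherwise there would be unit vectors with $|h_N|_*>\delta+N|P_Nh_N|$. These converge weakly to $0$, which forces $|h_N|_*\to0$, a contradiction.

Assume ($\mathscr X_2$) for the rest of this section. Let $\mathcal C\subset\mathcal U$ be nonempty, closed, and convex. Let $f_0$ and finitely many functions $\chi_j$ be $C^2$ near a compact convex set containing all $x_u(T)$, $u\in\mathcal C$. Put
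$$J(u)=\int_0^TL(t,x_u,u)\,dt+f_0(x_u(T)),\qquad \Gamma(u)=\big(g(\cdot,x_u(\cdot))-r,\ \chi(x_u(T))\big).$$
We regard $\Gamma(u)$ as an element of $C(\mathcal T)$, where $\mathcal T$ consists of $l$ copies of $[0,T]$ and finitely many points. After cutting off the data outside a compact set, $J$ and $\Gamma$ are $C^1$ on $L^2$.

**Lemma 2.5.** *For $u,u+h\in\mathcal C$,*
$$\begin{aligned}J(u+h)-J(u)-J'(u)h&\ge\gamma\|h\|^2-C\|h\||h|_*,\\ \|\Gamma(u+h)-\Gamma(u)-\Gamma'(u)h\|_\infty&\le C\|h\||h|_*.\end{aligned}\tag{2.2}$$

*Proof.* Let $\Delta=x_{u+h}-x_u$. The matrix $\nabla_u\phi(t,x_u(t))$ is uniformly Lipschitz in $t$. Integration by parts and Gronwall's lemma give $\|\Delta\|_\infty\le C|h|_*$.

The function $\Delta$ solves the linearized equation up to an error $O(|\Delta|^2+|\Delta||h|)$. Hence it differs from the solution of that equation by at most $C\|h\||h|_*$. Taylor's formula and the strong convexity of $L$ in $u$ now yield (2.2). $\square$

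In particular, $\Gamma$ is weakly continuous and $J$ is weakly lower semicontinuous. Moreover, $u_k\rightharpoonup u$ and $\limsup J(u_k)\le J(u)$ imply $u_k\to u$ in $L^2$.

The first step of the next proof is a variant of Krylov's parabolic version of Alexandrov's theorem [20].

**Proposition 2.6.** *Let $e\in C(\mathcal T)$ be strictly positive, and put*
$$V(s,c)=\min\{J(u)-\langle c,u\rangle_{L^2}:u\in\mathcal C,\ \Gamma(u)\le se\}.$$
*For almost every $(s,c)$ with $V(s,c)<\infty$, the function $V(\cdot,c)$ is differentiable at $s$. Moreover, all minimizers $u$ at $(s,c)$ and $u_\sigma$ at $(s+\sigma,c)$ satisfy*
$$\|u_\sigma-u\|\,|u_\sigma-u|_*=o(|\sigma|)\qquad(\sigma\to0).$$

*Proof.* The function $V$ is monotone in $s$, and its domain does not depend on $c$. This gives differentiability almost everywhere. Write $h=u_\sigma-u$.

*Step 1: $|P_Nh|=o(|\sigma|^{1/2})$ for every $N$.* Fix $s$ and $(c_k)_{k>N}$ so that differentiability holds for almost all values of the remaining coefficients, which we still call $c$. Put $q_\sigma(c)=(V(s+\sigma,c)-V(s,c))/\sigma$.

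By the theorems of Egorov and Lusin, almost every $c$ is an element and a density point of a set $Z$ on which $q_\sigma$ converges uniformly to a continuous function. By Alexandrov's theorem, we may also assume that, for small $v$,
$$V(s,c+v)\ge V(s,c)-\langle v,P_Nu\rangle-M|v|^2 .$$
Since $V(s+\sigma,c+v)\le V(s+\sigma,c)-\langle v,P_Nu_\sigma\rangle$, we obtain
$$\langle v,P_Nh\rangle\le\sigma\big(q_\sigma(c)-q_\sigma(c+v)\big)+M|v|^2 .$$
Let $\delta>0$. For small $\sigma$, density provides $v$ with
$$c+v\in Z,\qquad |v|\le\delta|\sigma|^{1/2},\qquad\langle v,P_Nh\rangle\ge\tfrac12\delta|\sigma|^{1/2}|P_Nh|.$$
Thus $\limsup|P_Nh|/|\sigma|^{1/2}\le2M\delta$, and $\delta$ was arbitrary.

*Step 2.* By (2.1) and Step 1,
$$|h|_*\le\delta\|h\|+o(|\sigma|^{1/2})\qquad\text{for each }\delta>0.\tag{2.3}$$
Hence $\rho:=\|h\||h|_*\to0$. Apply (2.2) at $\bar u=u+h/2$ with increments $\pm h/2$. It shows that $\bar u$ is feasible at the level $s+\sigma/2+C\rho$, with cost at most
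$$\tfrac12\big(V(s,c)+V(s+\sigma,c)\big)-\tfrac\gamma4\|h\|^2+C\rho .$$
Differentiability of $V(\cdot,c)$ at $s$ gives $\|h\|^2\le C(|\sigma|+\rho)$. By (2.3) with a small $\delta$, we get $\|h\|^2=O(|\sigma|)$. A second use of (2.3) gives $\rho=o(|\sigma|)$. $\square$

## 3. The Problem and Its Reformulation

We study the family
$$\begin{cases}\displaystyle\min_{x,u,y}\ J_\theta:=f_\theta(x(T),y)+\int_0^T\big(L(t,x,u)-\langle c(t),u\rangle\big)dt\\ \dot x=\phi(t,x,u),\quad x(0)=x_0,\quad u\in\mathcal U,\\ g(t,x(t))\le r(t)\quad\forall t\in[0,T],\\ y\in S_\theta(x(T)).\end{cases}\tag{GBOCP$_\theta$}$$
Here $K_b(x)=\{y\in\mathbb R^d:G(x,y)\le b\}$, where $G$ takes values in $\mathbb R^q$. The set $S_\theta(x)$ consists of all $y\in K_b(x)$ with
$$\langle F_\theta(x,y),y-z\rangle\le0\qquad\forall z\in K_b(x).$$
The perturbed data are
$$f_\theta(x,y)=f(x,y)-\langle a,(x,y)\rangle,\qquad F_\theta(x,y)=F(x,y)+Ay+BG(x,y)-p.$$

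The parameter is $\theta=(A,B,p,b,a,r,c)$, with Lebesgue measure on its finite-dimensional components. When only ($\mathscr X_1$) is assumed, $c$ is fixed at $0$. For $\theta=0$ and $L=0$, the problem has the form studied in [2]. As there, local minimizers refer to the norm of $(x,y)$ in $W^{1,1}\times\mathbb R^d$.

We assume the following throughout.

**($C_1$)** $f$ and $F$ are $C^2$, and $G$ is $C^3$.

**($C_2$)** The parameter $b$ ranges over an open ball around $0$. For these $b$ and all $x\in X$, the functions $G_i(x,\cdot)$ are convex, and $K_b(x)$ is nonempty and contained in a fixed compact set. At each point of $K_b(x)$, the $y$-gradients of the active constraints are linearly independent (LICQ).

A continuous variational inequality on a compact convex set has a solution. Hence, by compactness, (GBOCP$_\theta$) has a global minimizer whenever some trajectory satisfies the state constraints.

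By ($C_2$), we have $y\in S_\theta(x)$ if and only if there is a necessarily unique $\lambda\ge0$ with
$$\Phi(x,y,\lambda):=F_\theta(x,y)+\nabla_yG(x,y)^\top\lambda=0,\qquad G(x,y)\le b,\qquad\langle\lambda,G(x,y)-b\rangle=0.$$
At such a point, put $I=\{i:\lambda_i>0\}$ and $I_0=\{i:\lambda_i=0,\ G_i=b_i\}$. The *KKT matrix* is
$$\mathcal K=\begin{pmatrix}\nabla_y\Phi&\nabla_yG_I^\top\\ \nabla_yG_I&0\end{pmatrix}.$$
A local minimizer remains a local minimizer when the condition $y\in S_\theta(x)$ is replaced by
$$\Phi(x,y,\lambda)=0,\qquad\lambda_{I^c}=0,\qquad G_I=b_I,\qquad G_{I^c}\le b_{I^c}.\tag{3.1}$$
The same holds for the *tightened system*, which is (3.1) together with $G_{I_0}=b_{I_0}$. The tightened system depends on $p$ and on the columns $B_{I_0}$ of $B$ only through
$$\tilde p=p-B_{I_0}b_{I_0}.\tag{3.2}$$

We first treat a completely degenerate system of $k\ge1$ equations.

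**Proposition 3.1.** *Let $X_0\subset\mathbb R^n$ be compact, let $\omega:X_0\to\mathbb R$ be bounded and lower semicontinuous, and let $D\subset\mathbb R^k$ be a closed ball. Let $f_0,\psi,\chi$ be $C^2$ near $\operatorname{co}(X_0)\times D$, where $\psi$ takes values in $\mathbb R^k$. Consider*
$$\min_{(x,\xi)\in X_0\times D}\ \omega(x)+f_0(x,\xi)-\langle a,(x,\xi)\rangle\quad\text{subject to}\quad\psi(x,\xi)+A\xi=p,\quad\chi(x,\xi)\le b .$$
*For almost every $(A,p,a,b)$, no solution satisfies*
$$\xi\in\operatorname{int}D,\qquad\nabla_\xi\psi(x,\xi)+A=0,\qquad\nabla_\xi\chi_j(x,\xi)=0\ \text{ for all active }j.\tag{3.3}$$

*Proof.* In this proof, write $\theta=(A,p,a,b)$, $a=(a_x,a_\xi)$, and $z=(x,\xi)$. Denote the objective by $J_a$ and the optimal value by $V(\theta)$.

Apply Lemma 2.2 along the direction $(1,\dots,1)$ in $b$, and then Lemma 2.1 to the penalized problems. For almost every $\theta$ with a solution $z$, we find $M$ such that
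$$J_a(\hat z)+M|(\chi(\hat z)-b)^+|_\infty\ge V(\theta)+|\hat z-z|^2/M\tag{3.4}$$
for every $\hat z\in X_0\times D$ that satisfies the equality constraint. In particular, the solution $z(\theta)$ is unique.

Suppose the assertion is false. By Lusin's theorem, there is a compact set $\Sigma$ of positive measure on which (3.3) holds, (3.4) holds with one $M$, and $z(\theta)$ is continuous. Shrinking $\Sigma$ and using (3.3), we also find $\rho,C>0$ such that
$$|Y-\xi|\le\rho\quad\Longrightarrow\quad Y\in D\ \text{ and }\ |(\chi(x,Y)-b)^+|_\infty\le C|Y-\xi|^2 .$$
Put $v=v(\theta)=\nabla_\xi f_0(z)-a_\xi$. We record two facts about $\theta,\theta'\in\Sigma$, with solutions $z=(x,\xi)$ and $z'=(x',\xi')$.

**(i)** *If $\theta$ and $\theta'$ have the same $a_x$, $b$, $\xi$, and $p-A\xi$, then $(A,p)=(A',p')$.*

Indeed, $z$ and $z'$ are then feasible for both problems, and $J_a(z')-J_a(z)=J_{a'}(z')-J_{a'}(z)$. The left side is nonnegative and the right side is nonpositive. Uniqueness gives $z=z'$, and (3.3) gives $A=A'$, hence $p=p'$.

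**(ii)** *If $\theta$ and $\theta'$ have the same $(a,b)$, and if $|Y-\xi|\le\rho$ and $\psi(x,Y)+A'Y=p'$, then*
$$V(\theta')+|x-x'|^2/M\le V(\theta)+\langle v,Y-\xi\rangle+C|Y-\xi|^2.\tag{3.5}$$

This is (3.4) at $\theta'$ with $\hat z=(x,Y)$.

*Case 1: $k\ge2$.* Fix $(a,b)$ such that the section $\Sigma'$ of $\Sigma$ in the variables $(A,p)$ has positive measure. By (i), the continuous map $(A,p)\mapsto(\xi,p-A\xi)$ is injective on the compact set $\Sigma'$. Its inverse is therefore uniformly continuous.

For small $\delta>0$, the compact set
$$\{(A,p,P):(A,p)\in\Sigma',\ |P-\xi|\le\delta,\ \langle v,P-\xi\rangle\le0\}\tag{3.6}$$
has measure at least $\delta^k/C$. The substitution $Q=p-AP$ preserves measure, and $(P,Q)$ stays in a fixed bounded set. Hence there is $(P,Q)$ for which
$$\mathcal A=\{A:(A,Q+AP,P)\text{ belongs to (3.6)}\}$$
has measure at least $\delta^k/C$. For each $A\in\mathcal A$, the corresponding point $(\xi,p-A\xi)$ lies within $C\delta$ of $(P,Q)$. Thus $\operatorname{diam}\mathcal A=o(1)$ as $\delta\to0$.

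By Lemma 2.3, there are $A,A'\in\mathcal A$ such that $\Delta=A'-A$ satisfies $|\det\Delta|\ge\delta/C$. Since $k\ge2$ and $\|\Delta\|=o(1)$,
$$\|\Delta\|^2\ge\|\Delta\|^k\ge\delta/C,\qquad\|\Delta^{-1}\|\le\frac{\|\Delta\|^{k-1}}{|\det\Delta|}=o(1/\delta).\tag{3.7}$$

Let $\theta,\theta'$ be the corresponding parameters, so that $p'-p=\Delta P$. By (3.3), the function $E(Y)=\psi(x,Y)+AY-p$ satisfies $|E(Y)|\le C|Y-\xi|^2$. The equation $\psi(x,Y)+A'Y=p'$ is equivalent to
$$Y=P-\Delta^{-1}E(Y).$$
By (3.7), the right side maps the ball $|Y-P|\le\delta$ into a concentric ball of radius $o(\delta)$. Brouwer's theorem gives a solution with $|Y-P|=o(\delta)$. Since $\langle v,P-\xi\rangle\le0$, inequality (3.5) yields
$$V(\theta')+|x-x'|^2/M\le V(\theta)+o(\delta).$$

The same argument applies with $\theta$ and $\theta'$ interchanged. Adding the two inequalities gives $|x-x'|^2=o(\delta)$. As $|\xi-\xi'|\le2\delta$, condition (3.3) implies
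$$\|\Delta\|^2=\|\nabla_\xi\psi(z')-\nabla_\xi\psi(z)\|^2\le C|z-z'|^2=o(\delta).$$
This contradicts (3.7).

*Case 2: $k=1$, and $v\ne0$ on a subset of $\Sigma$ of positive measure.* We argue as in the Denjoy–Young–Saks theorem [21]. Shrinking $\Sigma$ and $\rho$, we may assume that $v$ has constant sign, that $|v|\ge2\kappa>0$, and that $C\rho\le\kappa$ in (3.5).

Put $Y_t=\xi-t\operatorname{sign}v$ for $0\le t\le\rho$. With $E$ as above, $|E(Y_t)|\le Ct^2$. Moreover $E(Y_\rho)\neq0$, by (3.5) with $\theta'=\theta$. Shrinking $\Sigma$ again, assume $E(Y_\rho)\ge\delta>0$ on $\Sigma$; the other sign is symmetric.

Fix $(A,a,b)$ and a compact subset $\Sigma'$ of the corresponding section, with measure $\alpha>0$ and diameter less than $\delta$. For $p<p'$ in $\Sigma'$, there is $t$ with $E(Y_t)=p'-p$. Then (3.5) gives
$$V(p')\le V(p)-\kappa t\le V(p)-\sqrt{p'-p}\,/C.$$
For every $N$, the set $\Sigma'$ contains $N+1$ points with consecutive gaps at least $\alpha/N$. The oscillation of $V$ on $\Sigma'$ is therefore at least $\sqrt{\alpha N}/C$. This contradicts the boundedness of $V$.

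*Case 3: $k=1$, and $v=0$ almost everywhere on $\Sigma$.* We may assume $a_\xi=\nabla_\xi f_0(z)$ on all of $\Sigma$. Fix $(a_x,b)$ such that the section $\Sigma'$ in the variables $(A,p,a_\xi)$ has positive measure. For two of its points with the same $(A,p)$, two applications of (3.4) give
$$2|z-z'|^2/M\le(a_\xi-a'_\xi)(\xi-\xi').$$
Since $|a_\xi-a_\xi'|\le C|z-z'|$, we obtain $|a_\xi-a'_\xi|\le C|\xi-\xi'|$. Consequently, the compact set $\{(A,p,\xi(\theta)):\theta\in\Sigma'\}$ has positive measure in $\mathbb R^3$. By Fubini's theorem in the coordinates $(A,p-A\xi,\xi)$, it contains two points with the same $(p-A\xi,\xi)$ and different $A$. This contradicts (i). $\square$

We can now prove the Sard-type theorem.

**Theorem 3.2.** *Assume $(C_1)$ and $(C_2)$. Let $X_0\subset X$ be any compact set, and let $\omega:X_0\to\mathbb R$ be bounded and lower semicontinuous. For almost every $(A,B,p,b,a)$, the matrix $\mathcal K$ is nonsingular at every local minimizer of*
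$$\min\{\omega(x)+f_\theta(x,y):x\in X_0,\ y\in S_\theta(x)\}.$$

*Proof.* It suffices to consider minimizers with given index sets $I$ and $I_0$.

*Step 1: almost surely, every $(\dot y,\dot\lambda)\in\ker\mathcal K$ satisfies $\nabla_yG_{I_0}\dot y=0$.* The minimizer solves the tightened problem on some cell. Fix this cell, and use $\tilde p$ from (3.2) as a coordinate instead of $p$. By Lemma 2.1, for almost every $a$ the tightened problem has at most one optimal pair $(x,y)$, and LICQ then determines $\lambda$. This point does not depend on $B_{I_0}$.

The space $W=\{(\dot y,\dot\lambda)\in\mathbb R^d\times\mathbb R^I:\nabla_yG_I\dot y=0\}$ has dimension $d$. On $W$, the first block row of $\mathcal K$ has the form $T_0+B_{I_0}T_1$. Here $T_0$ is independent of $B_{I_0}$, and $T_1(\dot y,\dot\lambda)=\nabla_yG_{I_0}\dot y$.

By LICQ, $T_1$ is onto. Choose $v_j\in W$, $j\in I_0$, that $T_1$ maps to the unit vectors. The subspace $T_0(\ker T_1)$ has dimension at most $d-|I_0|$. For almost every $B_{I_0}$, the vectors $T_0v_j+B_j$ are thus independent modulo this subspace. Then $\ker\mathcal K\subset\ker T_1$, as claimed.

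*Step 2.* Suppose that $\dim\ker\mathcal K=k\ge1$. By LICQ, vectors in $\ker\mathcal K$ and in $\ker\mathcal K^\top$ are determined by their first $d$ components. Hence there are $k$-element sets $\alpha,\beta\subset\{1,\dots,d\}$ such that the columns of $\mathcal K$ outside $\alpha$ are independent, and so are its rows outside $\beta$. Their number equals the rank of $\mathcal K$, so they intersect in a nonsingular submatrix.

Put $\xi=y_\alpha$. Fix all parameters except $A_{\beta\alpha}$, $p_\beta$, $b_{I^c}$, and the components of $a$ that multiply $(x,\xi)$. The equations $\Phi_{\beta^c}=0$ and $G_I=b_I$ do not contain the free parameters. By the implicit function theorem, they determine $(y,\lambda_I)$ locally as a $C^2$ function of $(x,\xi)$. Countably many such functions suffice.

After this substitution, system (3.1) becomes
$$\psi(x,\xi)+A_{\beta\alpha}\xi=p_\beta,\qquad\chi(x,\xi)\le b_{I^c}.$$
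On a small cell, our minimizer therefore solves a problem of the type in Proposition 3.1, with $\xi$ an interior point.

The columns of $\nabla_\xi(y,\lambda_I)$ span the null space of the rows outside $\beta$. This space contains $\ker\mathcal K$ and has dimension $k$, so it equals $\ker\mathcal K$. It follows that $\nabla_\xi\psi+A_{\beta\alpha}=0$. By Step 1, also $\nabla_\xi\chi_j=0$ for $j\in I_0$. Thus (3.3) holds, which is possible only on a null set. A countable union over all choices completes the proof. $\square$

**Corollary 3.3.** *Assume $(C_1)$, $(C_2)$, and either $(\mathscr X_1)$ or $(\mathscr X_2)$. For almost every $\theta$, the matrix $\mathcal K$ is nonsingular at every local minimizer of* (GBOCP$_\theta$).

*Proof.* Fix $r$, $c$, and a cell in $W^{1,1}$. Let $X_0$ consist of the final states of the trajectories in this cell that satisfy the state constraints. Let $\omega(x)$ be the least running cost among the corresponding processes ending at $x$. By the Filippov–Cesari closure theorem [22], $X_0$ is compact and $\omega$ is lower semicontinuous. Apply Theorem 3.2 for each cell. $\square$

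Near such a minimizer, the equations in (3.1) define a $C^2$ function $y=Y(x)$. The optimal process then locally solves the *reduced problem*
$$\min\ J_\theta\big(x,u,Y(x(T))\big)\quad\text{subject to}\quad g(t,x(t))\le r(t),\quad G_{I^c}\big(x(T),Y(x(T))\big)\le b_{I^c}.\tag{3.8}$$
Apart from the dynamics, it has only inequality constraints. The function $Y$ also depends on $(A,B,p,b_I)$ in a $C^2$ manner, but it does not depend on $(b_{I^c},a,r,c)$. Countably many such functions cover all cases.

## 4. Necessary Optimality Conditions

Let $(x^*,u^*,y^*)$ be feasible, with follower multiplier $\lambda^*$ and index sets $I,I_0$. Let $\tau\ge0$, $w\in\mathbb R^d$, $\eta\in\mathbb R^q$, and let $\mu=(\mu_1,\dots,\mu_l)$ be nonnegative finite measures on $[0,T]$. Put
$$\begin{aligned}\Lambda(x,y)&=\tau f_\theta(x,y)+\langle w,\Phi(x,y,\lambda^*)\rangle+\langle\eta,G(x,y)\rangle,\\ H(t,x,u,R)&=\langle R,\phi(t,x,u)\rangle-\tau\big(L(t,x,u)-\langle c(t),u\rangle\big).\end{aligned}$$
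The adjoint equation and the transversality condition define $R$ through
$$R(t)=-\nabla_x\Lambda(x^*(T),y^*)+\int_t^T\nabla_xH(s,x^*,u^*,R)\,ds-\int_{[t,T]}\nabla_xg(s,x^*)^\top d\mu(s).$$

**Definition 4.1.** A nonzero tuple $(\tau,w,\eta,\mu)$ is a *multiplier* if it satisfies:

- **($\mathscr T_1$)** the Weierstrass–Pontryagin condition: $u^*(t)$ maximizes $H(t,x^*(t),\cdot,R(t))$ over $U$ for almost every $t$;
- **($\mathscr T_2$)** the support condition: $\operatorname{supp}\mu_i\subset\{t:g_i(t,x^*(t))=r_i(t)\}$ for each $i$;
- **($\mathscr T_3$)** the stationarity condition: $\nabla_y\Lambda(x^*(T),y^*)=0$;
- **($\mathscr T_4$)** the complementarity condition: $\eta_i=0$ for $i\notin I\cup I_0$, and $\langle\nabla_yG_i,w\rangle=0$ for $i\in I$.

A multiplier is *normal* if $\tau>0$. Following [23], a normal multiplier is *strongly stationary* if $\eta_i\ge0$ and $\langle\nabla_yG_i,w\rangle\ge0$ for all $i\in I_0$.

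Suppose that $\mathcal K$ is nonsingular. Then ($\mathscr T_3$) and ($\mathscr T_4$) determine $(w,\eta_I)$ as a linear function of $(\tau,\eta_{I^c})$. By the chain rule, $\nabla_x\Lambda(x^*(T),y^*)$ is the gradient at $x^*(T)$ of
$$x\mapsto\tau f_\theta(x,Y(x))+\langle\eta_{I^c},G_{I^c}(x,Y(x))\rangle .$$
Multipliers therefore correspond bijectively to Pontryagin multipliers $(\tau,\eta_{I^c},\mu)$ of (3.8) in which $\eta_{I_0}$ may have any sign.

**Theorem 4.2.** *Assume $(\mathscr X_1)$, $(C_1)$, and $(C_2)$. For almost every $\theta$, every local minimizer of* (GBOCP$_\theta$) *has a multiplier with $\tau=1$ and $\eta_{I_0}\ge0$.*

*Proof.* By Corollary 3.3, the minimizer solves one of countably many reduced problems on a cell. Apply Lemma 2.2 along the direction that raises all components of $b_{I^c}$ and $r$ by the same constant. For almost every $\theta$, we obtain $M$ such that the process, together with $s\equiv0$, is a local minimizer of the following problem: add a state $s$ with $\dot s=0$ and $s(T)\ge0$, relax all inequalities in (3.8) by $s$, and add $Ms(T)$ to the cost.

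Apply the maximum principle [24, Theorem 9.3.1] to this problem, writing the state constraints as their maximum. The transversality condition for $s$ gives
$$\sum_i\mu_i([0,T])+\sum_{j\in I^c}\eta_j\le\tau M,\qquad\eta_{I^c}\ge0 .$$
If $\tau=0$, then all multipliers and the costate vanish, contrary to nontriviality. Hence $\tau>0$, and the correspondence above gives the result. $\square$

Under ($\mathscr X_2$), the function $H$ is concave in $u$. Condition ($\mathscr T_1$) is then equivalent to $\mathcal L'(u^*)(u-u^*)\ge0$ for all $u\in\mathcal U$, where
$$\mathcal L(u)=\tau\int_0^T\big(L(t,x_u,u)-\langle c,u\rangle\big)dt+\Lambda(x_u(T),y^*)+\int_{[0,T]}\langle g(t,x_u),d\mu\rangle .$$
In this form, the condition passes to the limit when the controls converge in $L^2$ and the measures converge weakly$^*$. The normalization $\tau+|w|+|\eta|+\sum_i\mu_i([0,T])=1$ is preserved in such limits.

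**Theorem 4.3.** *Assume $(\mathscr X_2)$, $(C_1)$, and $(C_2)$. For almost every $\theta$, problem* (GBOCP$_\theta$) *has at most one solution on each cell, and every local minimizer has the following properties.*

1. *There is no multiplier with $\tau=0$, and there is exactly one with $\tau=1$.*
2. *This multiplier has $w\ne0$ unless $|I|=d$.*
3. *It is strongly stationary, and $\eta_i>0$ for all $i\in I_0$.*

*Proof.* Uniqueness on cells follows from Lemma 2.1 with $\pi=(P_Nu,y)$, $N\in\mathbb N$. The same argument applies to the tightened problems.

*Step 1: assertion 1.* By Corollary 3.3, $u^*$ solves a reduced problem (3.8) on a set $\mathcal C$, the intersection of $\mathcal U$ with a cell of $L^2$. Fix one of these countably many problems, and write its constraints as $\Gamma(u)\le0$.

Let $\mathcal E\subset C(\mathcal T)$ consist of the constant $1$ and the functions $1+\hat e/(2\|\hat e\|_\infty)$. Here $\hat e$ is either some $e_k$ on one copy of $[0,T]$, extended by zero, or the indicator of an index in $I^c$. The family $\mathcal E$ is countable and has dense span. Its elements are strictly positive, and each is a direction in finitely many coordinates of $(r,b_{I^c})$.

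For almost every $\theta$, Proposition 2.6 applies in all these directions. Furthermore, all but countably many points of any subset of a line are two-sided accumulation points of that subset. We apply this to the set of parameters at which some minimizer has the constraints in $I_0$ active. For each $e\in\mathcal E$, we may thus assume that there are arbitrarily small $\sigma$ of both signs for which the problem with constraints $\Gamma\le\sigma e$ has a minimizer $u_\sigma$ with the constraints in $I_0$ active. Let $V(\sigma)$ be the value of that problem.

Take any multiplier, and regard $\mathfrak m=(\mu,\eta_{I^c})$ as a signed measure on $\mathcal T$. Its negative part is carried by $I_0$. Therefore
$$\int\Gamma(u^*)\,d\mathfrak m=0,\qquad\int(\Gamma(u_\sigma)-\sigma e)\,d\mathfrak m\le0 .$$
By ($\mathscr T_1$), (2.2), and Proposition 2.6,
$$\tau\big(V(\sigma)-V(0)\big)+\sigma\int e\,d\mathfrak m\ge-C\|u_\sigma-u^*\||u_\sigma-u^*|_*=-o(|\sigma|).$$
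Using both signs of $\sigma$, we obtain $\int e\,d\mathfrak m=-\tau V'(0)$.

Hence $\tau$ determines $\mathfrak m$, and $\tau=0$ forces $\mathfrak m=0$. Since $\mathcal K$ is nonsingular, the same holds for $(w,\eta_I)$. A multiplier exists by Lemma 2.4, so assertion 1 follows.

*Step 2: strong stationarity.* Lemma 2.4, applied with system (3.1), gives a multiplier with $\eta_{I_0}\ge0$. The point is also a local minimizer when (3.1) is replaced by
$$\Phi=0,\qquad G_{I\cup I_0}=b_{I\cup I_0},\qquad\lambda_{I\cup I_0}\ge0,\qquad\lambda_i=0\ \ (i\notin I\cup I_0).$$
Here Lemma 2.4 gives a multiplier with $\langle\nabla_yG_i,w\rangle\ge0$ for $i\in I_0$. By Step 1, the two multipliers agree up to a positive factor.

*Step 3: assertion 2.* Call $z=(u,y)$ *free* if it satisfies the state constraints, the constraints $G\le b$, and ($\mathscr T_1$)–($\mathscr T_3$) with $\tau=1$, $w=0$, and some $\eta$ supported on the active set. This notion does not involve $(A,B,p)$.

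Fix the active set and a bound on $|a|+|\eta|+\sum_i\mu_i([0,T])$. Put $\pi z=(P_Nu,y)$, and let $\vartheta$ collect $c_0,\dots,c_N$ and the $y$-components of $a$. Fix the remaining coordinates of $(b,a,r,c)$.

Let $z,z'$ be free for $\vartheta,\vartheta'$, and put $h=u'-u$. Expand each Lagrangian as in (2.2) and add the results. By (2.1), if $N$ is large in terms of the fixed bound,
$$\begin{aligned}\langle\vartheta'-\vartheta,\pi z'-\pi z\rangle&\ge2\gamma\|h\|^2-C\big(\|h\||h|_*+|y'-y|^2\big)\\&\ge\gamma\|h\|^2-C_0|\pi z'-\pi z|^2 .\end{aligned}$$
Thus $(z,\vartheta)$ is a Lipschitz function of $\zeta=\vartheta+(C_0+1)\pi z$. By the area formula, almost every $\vartheta$ has at most countably many preimages $\zeta$. So there are almost surely only countably many free points.

For each free point and each $I$ with $|I|<d$, the condition $F_\theta\in\operatorname{span}\{\nabla_yG_i:i\in I\}$ confines $p$ to a proper affine subspace. A local minimizer with $w=0$ is free and satisfies this condition. This proves assertion 2.

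*Step 4: strict signs.* Let $I_0\neq\emptyset$. Then $|I|<d$ by LICQ, so $w\ne0$. Fix a cell on which the point is the unique solution of the tightened problem. Vary $B_{I_0}$, keeping $\tilde p$ and all other parameters fixed.

The solution does not change. Its multiplier changes only in $\eta_{I_0}$, in such a way that $\eta_i+\langle B_i,w\rangle$ stays constant for $i\in I_0$. Hence $\eta_i=0$ only for a null set of $B_i$. Together with Step 2, this proves assertion 3. $\square$

**Corollary 4.4.** *Under the assumptions of Theorem 4.3, there is an open dense set of parameters, with null complement, on which every multiplier of every global minimizer is normal.*

*Proof.* By compactness, the infeasible parameters form an open set. Let $\theta$ be a feasible parameter at which the conclusions of Corollary 3.3 and Theorem 4.3 hold, and let $\theta_k\to\theta$.

By the last assertion of Lemma 2.4, the reduced problem at the unique global minimizer has strictly feasible controls arbitrarily close to $u^*$. The optimal value is therefore upper semicontinuous at $\theta$. By compactness and (2.2), global minimizers for $\theta_k$ converge strongly to the one for $\theta$, and their follower multipliers converge by LICQ. Normalized multipliers with $\tau=0$ would accumulate at a multiplier with $\tau=0$, which is impossible.

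So the assertion holds near $\theta$. Density follows because every nonempty open set of parameters has positive measure. $\square$

**Example 4.5.** Singular equilibria cannot be removed from the feasible set by our perturbations. Let $x=(x_1,Z)\in\mathbb R^d\times\mathbb R^{d\times d}$, $T=1$, $x(0)=0$, and $\dot x=u\in[-1,1]^n$. Take
$$L=0,\qquad g=-10,\qquad f=|y|^2,\qquad F=x_1+Zy,\qquad G=|y|^2-1.$$
For all small $(A,B,p,b)$, the state $(p+B,-A)$ is reachable. At this state, $y=0$ is an equilibrium with $\mathcal K=0$. When $a=0$, this point is even a global minimizer. Thus Theorem 3.2 is false for general feasible points, and it is false without the perturbation of the cost.

## 5. Discussion

We now compare these results with the approach of [2], which is based on the gap function
$$\varphi(x,y)=\max_{z\in K_b(x)}\langle F_\theta(x,y),y-z\rangle .$$
By ($C_2$), $\varphi$ is continuous and its set of maximizers is upper semicontinuous. As in [2, Proposition 3.4], *partial calmness* at a local minimizer amounts to the following property. For some $\beta>0$, the point locally minimizes $J_\theta+\beta\varphi(x(T),y)$ when the constraint $y\in S_\theta(x(T))$ is weakened to $y\in K_b(x(T))$.

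**Theorem 5.1.** *Assume $(\mathscr X_2)$, $(C_1)$, and $(C_2)$. For almost every $\theta$, the following statements hold at every local minimizer $(x^*,u^*,y^*)$.*

1. *If $G$ is affine in $y$, the problem is partially calm.*
2. *If $|I|<d$ and $y^*$ is the only maximizer defining $\varphi(x^*(T),y^*)$, the problem is not partially calm. This applies in particular if $K_b(x^*(T))$ is strictly convex and $0<|I|<d$.*

*Proof.* Let $\theta$ be as in Theorem 4.3.

(1) We adapt an argument of Hu and Ralph [25] for complementarity penalties. Put $s=b-G(x,y)$. Linear programming duality gives
$$\varphi(x,y)=\min\{\langle\lambda,s\rangle:\lambda\ge0,\ \Phi(x,y,\lambda)=0\}.$$
Choose a cell on which our point is the unique solution and an interior point. Let $(u_k,y_k)$ minimize $J_\theta+k\varphi$ on this cell under the weakened constraints. Let $\lambda_k$ be a corresponding dual solution and $s_k$ the slack.

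The sequence $\lambda_k$ is bounded by LICQ and compactness, and $\langle\lambda_k,s_k\rangle=O(1/k)$. Uniqueness and (2.2) give $(u_k,y_k,\lambda_k)\to(u^*,y^*,\lambda^*)$ strongly. For large $k$, Lemma 2.4 therefore applies to the smooth problem with cost $J_\theta+k\langle\lambda,s\rangle$. It provides $(\tau_k,w_k,\hat\eta_k,\mu_k)\neq0$ with $\hat\eta_k\ge0$, $\langle\hat\eta_k,s_k\rangle=0$, and
$$\langle\nabla_yG_i,w_k\rangle=-k\tau_ks_{k,i}\qquad\text{whenever }\lambda_{k,i}>0 .$$
Put $\eta_k=\hat\eta_k-k\tau_k\lambda_k$. The tuple $(\tau_k,w_k,\eta_k,\mu_k)$ is nonzero. Normalize it and pass to a convergent subsequence. The limit satisfies ($\mathscr T_1$)–($\mathscr T_3$).

Suppose that $i\notin I_0$ and $\lambda_{k,i}s_{k,i}>0$. Then
$$\eta_{k,i}=-k\tau_k\lambda_{k,i},\qquad\langle\nabla_yG_i,w_k\rangle=-k\tau_ks_{k,i}.\tag{5.1}$$
One of $\lambda_{k,i}$ and $s_{k,i}$ has a positive limit, and the other tends to $0$. Hence $k\tau_k$ is bounded along such indices $k$, and (5.1) gives ($\mathscr T_4$) for $i$ in the limit. Along indices with $\lambda_{k,i}s_{k,i}=0$, condition ($\mathscr T_4$) for $i$ holds directly when $k$ is large.

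The limit is thus a multiplier. By Theorem 4.3, it has $\tau>0$, so $k\tau_k\to\infty$. Consequently, $\lambda_{k,i}s_{k,i}=0$ for all $i\notin I_0$ and large $k$. For $i\in I_0$, Theorem 4.3 gives $\hat\eta_{k,i}\ge\eta_{k,i}>0$ for large $k$, so $s_{k,i}=0$.

The gap therefore vanishes at the penalized minimizer. That minimizer is feasible and must equal $(u^*,y^*)$, which proves partial calmness.

(2) Let $(x,y)$ be near $(x^*(T),y^*)$, and let $z$ be a maximizer defining $\varphi(x,y)$. By convexity of the functions $G_i(x,\cdot)$,
$$\begin{aligned}\varphi(x,y)&=\langle\Phi(x,y,\lambda^*),y-z\rangle+\langle\lambda^*,\nabla_yG(x,y)(z-y)\rangle\\&\le|\Phi(x,y,\lambda^*)|\,|y-z|+\langle\lambda^*,b-G(x,y)\rangle .\end{aligned}$$
Since $z\to y^*$, the first term of the last line is $o(|x-x^*(T)|+|y-y^*|)$.

Under partial calmness, our point would thus locally minimize a function that is differentiable there, with the same derivative as $J_\theta+\beta\langle\lambda^*,b-G\rangle$. Apart from $u\in\mathcal U$, all constraints are inequalities. Lemma 2.4 then yields a multiplier $(\tau,0,\hat\eta-\tau\beta\lambda^*,\mu)$. This contradicts $w\ne0$.

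Finally, if $I\ne\emptyset$, then $F_\theta(x^*(T),y^*)\ne0$ by LICQ. A nonzero linear function has exactly one maximizer on a compact strictly convex set. $\square$

In the situation of Theorem 5.1(2), the conclusion of [2, Theorem 4.2] fails together with its hypothesis. All points $z_i$ in that theorem must equal $y^*$, so its terms containing derivatives of $F$ vanish. The remaining conditions, written for our cost, describe a multiplier with $w=0$, which Theorem 4.3 excludes. These derivative terms are the advantage that [2, Section 5] attributes to the gap function over the value function. Definition 4.1 retains them for curved feasible sets as well.

**Example 5.2.** Let $T=1$, $x(0)=0$, and $\dot x=(u_1,u_2,x_1u_2-x_2u_1)$ with $|u|\le1$. Take $L=|u|^2$, $g=x_3$, any $f\in C^2$, and the nonmonotone operator
$$F(x,y)=(y_1^2-y_2^2+x_1+4,\ 2y_1y_2+x_2).$$
The problem is feasible whenever $r\ge0$. If the follower's set is the square $\pm y_i\le1$, then partial calmness holds at every local minimizer for almost every small $\theta$. If it is the disc $|y|^2\le1$, then $F_\theta\ne0$ for small $\theta$, so $|I|=1<2$. In this case partial calmness fails at every local minimizer for almost every small $\theta$. In both cases, Theorem 4.3 provides a unique normal multiplier.

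## 6. Conclusions

We proved that, under LICQ and for almost every perturbation in an explicit family, an optimal leader avoids the singular equilibria of a nonmonotone follower, whatever the compact set of reachable states. This yields a normal maximum principle for nonlinear state-constrained dynamics with convex extended velocity sets. For control-affine dynamics with a strongly convex running cost, it also yields uniqueness and strong stationarity of the multiplier. In that setting, the typical validity of partial calmness depends on the shape of the follower's feasible set.

These results concern almost all data and do not certify a prescribed instance. In particular, an initial state lying exactly on the boundary of the state constraint is an exceptional case here. We do not know whether LICQ can be weakened to the Mangasarian–Fromovitz condition.
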